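# A Short Proof of the Implicit Regularization of Deep Residual Networks towards Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep residual network whose weights vary smoothly across layers discretizes a neural ordinary differential equation (ODE). Marion, Wu, Sander and Biau (2024) proved that this structure survives training by gradient flow. We give a short proof of their theorem. It rests on one Grönwall estimate, which compares any layer of a trained network with any layer of a trained network of another depth. The estimate shows at once that the weights form a Cauchy sequence and that their limit is Lipschitz continuous. It requires no compactness argument, no prior regularity of the trained weights, and no infinite-depth training dynamics, and it gives the rate $1/L$ in the depth $L$. The same estimate yields the long-time theorem of these authors, whose Polyak-Łojasiewicz condition we prove at every depth and with a better constant.

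## 1 Introduction

Residual networks (He et al., 2016) compose many small perturbations of the identity. With depth $L$, weights $A^L, Z^L_1,\dots,Z^L_L, B^L$ and residual function $f$, the network maps an input $x$ to $F^L(x)$ through

$$h^L_0=A^Lx,\qquad h^L_k=h^L_{k-1}+\frac1L f(h^L_{k-1},Z^L_k)\quad(1\le k\le L),\qquad F^L(x)=B^Lh^L_L. \tag{1}$$

When $Z_k^L$ is close to $\mathcal Z(k/L)$ for a continuous function $\mathcal Z$, this recursion approximates the neural ODE (Chen et al., 2018)

$$H(0)=Ax,\qquad \frac{dH}{ds}(s)=f(H(s),\mathcal Z(s))\quad(0\le s\le1), \tag{2}$$

with output $BH(1)$. Such a structure is easy to impose at initialization. Training then moves each layer separately, and the question is whether a function $\mathcal Z$ still exists afterwards.

Marion et al. (2024) showed that it does. Their main result (Theorem 4 in their paper) states that the weights, hidden states and outputs converge to those of a neural ODE as $L\to\infty$, uniformly over any finite training interval. Their second result (Theorem 6) lets the training time tend to infinity as well, for wide networks.

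The proofs we know of such statements all pass through the training dynamics of the infinitely deep network. This object does not appear in the statements, and it can be removed from the proofs. Once the layers are viewed as step functions of $s\in[0,1]$, the forward and backward passes of all networks satisfy the same integral equations. The depth enters only through an endpoint of integration, which it displaces by at most $1/L$. Two finite networks can therefore be compared directly, however rough their weights are.

**Contributions.** We prove that trained networks of depths $L$ and $L'$, read at positions $s$ and $s'$, have weights at distance $O(|s-s'|+1/L+1/L')$ (Section 4.1). The case $s=s'$ gives convergence, and the case $L=L'$ gives regularity. The main theorem follows for the general architectures and initializations of Marion et al., with an explicit rate. Its whole proof is contained in Appendices A.1 to A.3 and uses only Grönwall's inequality and the existence theorem for finite-dimensional ODEs. We then deduce the long-time theorem (Section 4.2), removing its lower bound on the depth and improving its rate.

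## 2 Related work

**Proofs by compactness.** Marion et al. (2024) follow a strategy used by Sander et al. (2022) for linear networks. They first show that successive weights stay at distance $O(1/L)$, and extract a convergent subsequence by a generalized Arzelà-Ascoli theorem. They then prove consistency of the Euler scheme for the forward and backward passes. Finally, they show that every accumulation point solves an ODE in a Banach space whose solution is unique.

**Proofs by comparison with the limit.** Chizat (2025) obtains quantitative bounds for gradient descent from a random initialization. The zero-variance case already gives the rate $1/L$ for weight-tied initializations. Feng and Lu (2026) treat gradient flow with depth-dependent initial laws. Chaintron et al. (2026) and Gibson and Reisinger (2026) study the dependence on the dimensions. In this approach, one constructs the limiting dynamics, proves that it is regular in depth, bounds the error made by discretizing it, and propagates this error through training. These works handle independent random layers, which we do not. The table lists the steps that remain when the initialization is deterministic.

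| Step | Compactness | Comparison with the limit | This paper |
|---|---|---|---|
| Separate proof that the weights are regular in depth | yes | yes | no |
| Extraction of a subsequence | yes | no | no |
| Infinite-depth backward pass and training dynamics | yes | yes | no |
| Euler consistency of both passes, based on regularity | yes | yes | no |
| Stability of both passes and of training | yes | yes | yes |

**Comparison of two discretizations.** Stability estimates are standard. Our point is that, stated for two depths and two positions, they suffice on their own. The closest precedent is due to Sander et al. (2022), who compare linear networks of depths $L$ and $2L$ to get a rate, after obtaining the limit by compactness. Showing that approximate solutions of an ODE form a Cauchy sequence is classical (Coddington and Levinson, 1955, Chapter 1). Crandall and Liggett (1971) derive both the convergence of a scheme and the Lipschitz continuity of its limit from one estimate between two step sizes.

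**Long-time convergence.** The use of a local Polyak-Łojasiewicz (PL) condition to confine a gradient flow is well known (see, e.g., Liu et al., 2022; Chatterjee, 2022). To verify the condition, we follow Marion et al. (2024) in bounding the gradient of the outer weights through a random feature matrix, which is analyzed as in Nguyen and Mondelli (2020). Our change in this part is to use the smallness of the outer weights, so that all layers contribute to the bound rather than only the first ones.

## 3 Definitions and notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for operator norms.

**Residual network.** In (1), $A^L\in\mathbb R^{q\times d}$, $Z^L_k\in\mathbb R^p$ and $B^L\in\mathbb R^{d'\times q}$. The function $f:\mathbb R^q\times\mathbb R^p\to\mathbb R^q$ is $\mathcal C^2$ and satisfies $f(0,\cdot)\equiv0$. The maps $f(\cdot,z)$ are Lipschitz continuous, uniformly for $z$ in any compact set. The leading example is the two-layer perceptron

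$$f(h,(V,W))=\frac1{\sqrt m}V\sigma\Big(\frac1{\sqrt q}Wh\Big),\qquad V\in\mathbb R^{q\times m},\quad W\in\mathbb R^{m\times q}. \tag{3}$$

Here $\sigma$ acts entrywise and is $\mathcal C^2$, non-constant, $K_\sigma$-Lipschitz and bounded by $M_\sigma$, with $\sigma(0)=0$.

We attach the two outer matrices to every layer, and set

$$\theta^L_k=(A^L,Z_k^L,B^L),\qquad |(A,Z,B)|=\max(\|A\|,\|Z\|,\|B\|).$$

The layer at position $s\in[0,1]$ is $k(s)=\max(1,\lceil Ls\rceil)$, so that $(k(s)-1)/L\le s\le k(s)/L$. At training time $t$, we write $\theta^L(s,t)=\theta^L_{k(s)}(t)$.

**Data and loss.** The sample $(x_i,y_i)_{1\le i\le n}$ lies in a compact set $\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R^{d'}$. The errors are $r_i=F^L(x_i)-y_i$, and the loss is $\ell^L=\frac1n\sum_i\|r_i\|^2$.

**Initialization.** We take $\theta_k^L(0)=(\bar A,\bar Z(k/L),\bar B)$, where $\bar Z:[0,1]\to\mathbb R^p$ is Lipschitz continuous and $\bar A,\bar Z,\bar B$ do not depend on $L$. For model (3) with $q\ge\max(d,d')$, the *standard initialization* is $\bar A=(I_d,0)^\top$, $\bar B=(0,I_{d'})$ and $\bar Z\equiv(0,\bar W)$. The matrix $\bar W$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the sample.

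**Training algorithm.** The parameters follow

$$\frac{d\theta^L_k}{dt}=\pi(-G^L_k),\qquad G^L_k=\Big(\frac{\partial\ell^L}{\partial A^L},\ L\frac{\partial\ell^L}{\partial Z^L_k},\ \frac{\partial\ell^L}{\partial B^L}\Big), \tag{4}$$

where $\pi$ is a fixed Lipschitz map acting separately on the three components. The flow is *clipped* if $|\pi|\le M_\pi<\infty$, and *plain* if $\pi$ is the identity. The right-hand side of (4) is locally Lipschitz. Hence the solution is unique and exists as long as it stays bounded. In the clipped case it exists for all times, because

$$|\theta^L_k(t)|\le|\theta^L_k(0)|+tM_\pi. \tag{5}$$

**Neural ODE.** If $\mathcal Z$ is continuous, the vector field in (2) is continuous, and globally Lipschitz in $H$ uniformly in $s$. So (2) has a unique solution on $[0,1]$.

## 4 Large-depth limit by direct comparison

We treat finite training times first and the long-time limit second. All proofs are in the appendix.

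### 4.1 Finite training time

Both theorems rest on the following estimate, valid for any Lipschitz $\pi$.

**Proposition 1.** *Suppose that the networks of depths $L$ and $L'$ follow (4) on $[0,T]$, with $|\theta^L|\le R$ and $|\theta^{L'}|\le R$. Then, for $s,s'\in[0,1]$ and $t\in[0,T]$,*

$$|\theta^L(s,t)-\theta^{L'}(s',t)|\le C\Big(|s-s'|+\frac1L+\frac1{L'}\Big)e^{Ct}. \tag{6}$$

*If $L=L'$, the factor $e^{Ct}$ can be replaced by $\exp\big(C\int_0^t\sqrt{\ell^L(\tau)}\,d\tau\big)$. The constant $C$ depends only on $R$, $f$, $\mathcal X$, $\mathcal Y$ and the Lipschitz constants of $\pi$ and $\bar Z$.*

It implies the main theorem of Marion et al. (2024), in quantitative form.

**Theorem 2.** *Train the network (1) with the clipped flow, and let $T>0$. There exist Lipschitz continuous functions $A$ and $B$ on $[0,T]$, a Lipschitz continuous function $\mathcal Z$ on $[0,1]\times[0,T]$, and a constant $C_T$, such that the following hold for all $L\ge1$, $s\in[0,1]$, $t\in[0,T]$ and $x\in\mathcal X$:*

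*(i) $\|A^L(t)-A(t)\|\le C_T/L$ and $\|B^L(t)-B(t)\|\le C_T/L$.*

*(ii) $\|Z^L_{\lfloor(L-1)s\rfloor+1}(t)-\mathcal Z(s,t)\|\le C_T/L$.*

*(iii) $\|h^L_{\lfloor Ls\rfloor}(t)-H(s,t)\|\le C_T/L$, where $H(\cdot,t)$ solves (2) with weights $A(t)$ and $\mathcal Z(\cdot,t)$.*

*(iv) $\|F^L(x;t)-B(t)H(1,t)\|\le C_T/L$.*

Here is the idea behind Proposition 1. Let $D(t)$ be the largest distance between layers of the two networks whose positions differ by at most $\rho$, increased by $\rho+1/L+1/L'$. The forward passes solve the same integral equation up to $O(D)$, so they differ by $O(D)$. The same then holds for the backward passes, and therefore for the gradients. Thus $D$ grows at most exponentially.

The bound $\|Z^L_{k+1}-Z^L_k\|=O(1/L)$, which is the starting point of the original proof, is never used as an input. It is the special case $L=L'$, $s=k/L$, $s'=(k+1)/L$ of (6).

### 4.2 Long-time limit for wide networks

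We now consider the plain flow.

**Definition 1.** The network of depth $L$ satisfies the *$(M,\mu)$-local PL condition* if

$$\Big\|\frac{\partial\ell^L}{\partial A^L}\Big\|^2+L\sum_{k=1}^L\Big\|\frac{\partial\ell^L}{\partial Z^L_k}\Big\|^2+\Big\|\frac{\partial\ell^L}{\partial B^L}\Big\|^2\ge\mu\,\ell^L$$

throughout the ball $\mathcal B^L_M=\{\max_k|\theta_k^L-\theta_k^L(0)|\le M\}$.

In this subsection, the model is (3) with the standard initialization and $q\ge d+d'$. The sample is i.i.d., with $\|x_i\|=\sqrt q$. Let $v>0$ be such that

$$\mathbb P\big(|\langle\sqrt{d/q}\,x_1,a\rangle|\ge\tau\big)\le2e^{-\tau^2/(2v^2)}\quad\text{for all unit vectors }a\text{ and all }\tau\ge0.$$

Being bounded and non-constant, $\sigma$ is not a polynomial, so infinitely many of its Hermite coefficients $\eta_j$ are nonzero (see Appendix C). Fix any $\nu\ge2$ with $\eta:=|\eta_\nu|>0$, and set

$$\delta=e^{-qm/16}+n\exp\Big(-\frac{3m\eta^2}{64M_\sigma^2n}\Big)+2n^2\exp\Big(-\frac d{2v^2}\Big(\frac3{4n}\Big)^{2/\nu}\Big). \tag{7}$$

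This is the failure probability obtained by Marion et al. (2024). The positive constants $c_1,c_2,c_3$ below depend only on $\sigma$ and the chosen index $\nu$.

**Proposition 3.** *On an event of probability at least $1-\delta$, the networks of all depths $L\ge1$ satisfy the $(M,\mu)$-local PL condition with $M=c_1/\sqrt{nq}$ and $\mu=c_2/n$.*

**Theorem 4.** *On the same event, if $\frac1n\sum_i\|y_i\|^2\le c_3/(n^3q^2)$, then the plain flow exists on $\mathbb R_+$ for every $L\ge1$, and*

$$\ell^L(t)\le e^{-c_2t/n}\,\ell^L(0).$$

*Moreover, there exist matrices $A_\infty$, $B_\infty$ and a Lipschitz continuous function $\mathcal Z_\infty$ on $[0,1]$ such that, as $L$ and $t$ tend to infinity in any manner:*

*(i) $A^L(t)\to A_\infty$ and $B^L(t)\to B_\infty$.*

*(ii) $Z^L_{\lfloor(L-1)s\rfloor+1}(t)\to\mathcal Z_\infty(s)$ uniformly in $s$.*

*(iii) $h^L_{\lfloor Ls\rfloor}(t)\to H(s)$ uniformly in $s$ and $x\in\mathcal X$, where $H$ solves (2) with weights $A_\infty$ and $\mathcal Z_\infty$.*

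*(iv) $F^L(x;t)\to F_\infty(x):=B_\infty H(1)$ uniformly in $x\in\mathcal X$, and $F_\infty(x_i)=y_i$ for every $i$.*

This contains Theorem 6 of Marion et al. (2024). Their statement assumes $L\gtrsim\sqrt{nq}$ and has a decay rate of order $n^{-3/2}q^{-1}$ instead of $n^{-1}$. It also assumes $m\gtrsim n$, whereas the width enters here only through $\delta$. In both papers, the second term of (7) is small once $m$ is a large multiple of $n\log n$.

### 4.3 Long-time limit for other architectures

Theorem 2 already covers every model and initialization of Section 3. Theorem 4 extends to them whenever a PL condition is available.

For fixed parameters, the chain rule gives $G_k^L=\frac2n\sum_iJ_k(x_i)r_i$, with linear maps $J_k(x)$ written out in (9) below. Given $M$, let $\Lambda>0$ be such that $|J_k(x_i)r|\le\Lambda\|r\|$ on $\mathcal B_M^L$, for all $L$, $k$, $i$ and $r$. The bounds (10) show that such a constant exists.

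**Proposition 5.** *Suppose that, for every $L$, the network (1) satisfies the $(M,\mu)$-local PL condition and $4\Lambda\sqrt{\ell^L(0)}<\mu M$. Then the plain flow exists on $\mathbb R_+$, it satisfies $\ell^L(t)\le e^{-\mu t}\ell^L(0)$, and statements (i) to (iv) of Theorem 4 hold.*

The corresponding requirement in Marion et al. (2024) is $8\Lambda\sup_L\sqrt{\ell^L(0)}\le\mu M$, for an admissible $\Lambda$ obtained from (9) and (10). It implies ours.

## 5 Conclusion

The convergence of trained residual networks to neural ODEs follows from a stability property of finite networks. A single estimate across depths and positions gives the existence of the limit, its regularity and the rate. Under a PL condition, it also gives the long-time limit. The argument needs layers at nearby positions to start close to each other, so it does not cover independent initializations. It would be interesting to know whether a direct comparison can shorten the proofs in that setting too.

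# Appendix

**Organization.** Appendix A deals with the general model and proves Proposition 1, Theorem 2 and Proposition 5. Appendix B specializes to two-layer perceptrons and proves Proposition 3 and Theorem 4. Appendix C states the classical facts we use and bounds the random initialization.

## A Proofs for general residual networks

The letter $C$ denotes constants with the dependence stated in Proposition 1. Their value may change from line to line.

### A.1 Two networks with fixed weights

Fix $x\in\mathcal X$ and a network of depth $L$ with arbitrary parameters $|\theta_k|\le R$. We drop the superscript $L$. The matrices $P_j=(\partial F/\partial h_j)^\top\in\mathbb R^{q\times d'}$ satisfy

$$P_L=B^\top,\qquad P_{k-1}=P_k+\frac1Lg(h_{k-1},Z_k,P_k),\qquad\text{where } g(h,z,P)=\partial_1f(h,z)^\top P. \tag{8}$$

By the chain rule,

$$G_k=\frac2n\sum_{i=1}^nJ_k(x_i)r_i,\qquad J_k(x)r=\big(P_0rx^\top,\ \partial_2f(h_{k-1},Z_k)^\top P_kr,\ rh_L^\top\big). \tag{9}$$

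We measure $J_k$ in the operator norm from $\|\cdot\|$ to $|\cdot|$.

Let $K$ be a common Lipschitz constant of the maps $f(\cdot,Z_k)$. It can be chosen to depend only on $R$ and $f$. Since $f(0,\cdot)\equiv0$, each step of (1) or (8) multiplies the norm by at most $1+K/L$. Hence

$$\|h_j\|\le e^K\|A\|_2\|x\|,\qquad\|P_j\|_2\le e^K\|B\|_2. \tag{10}$$

The maps $f$, $g$ and $(x,h_{k-1},Z_k,P_k,h_L,P_0)\mapsto J_k$ are $\mathcal C^1$ and do not depend on $L$. By (10), their arguments stay in a fixed ball, on which they are bounded by $C$ and $C$-Lipschitz. The loss is also at most $C$.

Define the step functions $h(s)=h_{k(s)-1}$ and $(\theta,Z,P,J,G)(s)=(\theta,Z,P,J,G)_{k(s)}$. Summing (1) and (8) gives the exact identities

$$h_j=Ax+\int_0^{j/L}f(h,Z),\qquad P_j=B^\top+\int_{j/L}^1g(h,Z,P),\qquad 0\le j\le L. \tag{11}$$

**Lemma 6.** *Consider a second network, marked by primes, with depth $L'$ and $|\theta'|\le R$. Put*

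$$\varepsilon=\sup_s|\theta(s)-\theta'(s)|+\frac1L+\frac1{L'}.$$

*Then, for all $x\in\mathcal X$, $0\le j\le L$, $0\le j'\le L'$ and $s,s'\in[0,1]$:*

*(a) $\|h_j-h'_{j'}\|+\|P_j-P'_{j'}\|\le C(\varepsilon+|j/L-j'/L'|)$.*

*(b) $\|F(x)-F'(x)\|\le C\varepsilon$ and $\|J(s)-J'(s')\|_2\le C(\varepsilon+|s-s'|+|\theta(s)-\theta'(s')|)$.*

*(c) Replace the second network by a neural ODE with continuous weights $\theta'=(A',Z',B')$ bounded by $R$ and solution $H$, and replace $1/L'$ by $0$ in $\varepsilon$. Then $\|h_{\lfloor Ls\rfloor}-H(s)\|+\|F(x)-B'H(1)\|\le C\varepsilon$.*

*Proof.* (a) By (11),

$$h_j-h'_{j'}=(A-A')x+\int_0^{j/L}\big[f(h,Z)-f(h',Z')\big]+\int_{j'/L'}^{j/L}f(h',Z').$$

Therefore

$$\|h_j-h'_{j'}\|\le C\Big(\varepsilon+\Big|\frac jL-\frac{j'}{L'}\Big|\Big)+C\int_0^{j/L}\|h-h'\|. \tag{12}$$

Take $j=k(s)-1$ and $j'=k'(s)-1$. Then $j/L\le s$ and $|j/L-j'/L'|\le\varepsilon$, so

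$$\|h(s)-h'(s)\|\le C\varepsilon+C\int_0^s\|h-h'\|.$$

Grönwall's inequality gives $\|h-h'\|\le C\varepsilon$ on $[0,1]$. Inserting this in (12) proves the claim for $h$.

Using this bound in the second identity of (11), we get in the same way

$$\|P_j-P'_{j'}\|\le C\Big(\varepsilon+\Big|\frac jL-\frac{j'}{L'}\Big|\Big)+C\int_{j/L}^1\|P-P'\|.$$

Take $j=k(s)$ and $j'=k'(s)$, so that $j/L\ge s$. Grönwall's inequality, run backwards from $s=1$, gives $\|P-P'\|\le C\varepsilon$. Inserting this in the last display proves the claim for $P$.

(b) The output $F=Bh_L$ and the map $J_k$ are $C$-Lipschitz functions of the quantities they are built from. Apply (a) to each hidden state and each matrix $P_j$ among them.

(c) We have $H(s')=A'x+\int_0^{s'}f(H,Z')$, and $\|H\|\le C$ by Grönwall's inequality. So (12) holds with $H(s')$, $s'$ and $H$ in place of $h'_{j'}$, $j'/L'$ and $h'$. Taking $s'=s$ and $j=k(s)-1$ gives $\|h-H\|\le C\varepsilon$ as before. Taking $j=\lfloor Ls\rfloor$ then bounds the hidden states, and the case $s=1$ bounds the outputs. ∎

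### A.2 Proof of Proposition 1

Primes mark the network of depth $L'$. Fix $\rho\in[0,1]$ and set

$$D(t)=\rho+\frac1L+\frac1{L'}+\sup_{|s-s'|\le\rho}|\theta^L(s,t)-\theta^{L'}(s',t)|.$$

The supremum runs over finitely many pairs of layers, so $D$ is continuous. It dominates the quantity $\varepsilon$ of Lemma 6 at time $t$. Since $\bar Z$ is Lipschitz, $D(0)\le C(\rho+1/L+1/L')$.

Let $|s-s'|\le\rho$. In (9), write $Jr_i-J'r_i'=(J-J')r_i+J'(r_i-r_i')$. Lemma 6(b) and the inequality $\frac1n\sum_i\|r_i\|\le\sqrt{\ell^L}$ give

$$|G(s)-G'(s')|\le C\sqrt{\ell^L}\,D+C\max_i\|F(x_i)-F'(x_i)\|. \tag{13}$$

Both terms are at most $CD$, by the bound $\ell^L\le C$ and by Lemma 6(b). Integrate (4), use that $\pi$ is Lipschitz, and take the supremum over $s$ and $s'$. This yields

$$D(t)\le D(0)+C\int_0^tD(\tau)\,d\tau.$$

Hence $D(t)\le D(0)e^{Ct}$, and the choice $\rho=|s-s'|$ gives (6).

If $L=L'$, the two networks coincide and the last term of (13) vanishes. Then $D(t)\le D(0)+C\int_0^t\sqrt{\ell^L}\,D$, and Grönwall's inequality gives the second claim. ∎

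### A.3 Proof of Theorem 2

By (5), Proposition 1 applies on $[0,T]$ with the same $R$ for all depths. With $s=s'$, it shows that $(\theta^L)_L$ is uniformly Cauchy on $[0,1]\times[0,T]$. Call the limit $\theta(s,t)=(A(t),\mathcal Z(s,t),B(t))$. Letting $L'\to\infty$ in (6), and exchanging the names of the two positions, gives

$$|\theta^L(s',t)-\theta(s,t)|\le C_T\big(|s-s'|+1/L\big).$$

Take $s'=(\lfloor(L-1)s\rfloor+1)/L$, which is within $1/L$ of $s$. This proves the bounds (i) and (ii). Letting $L\to\infty$ instead shows that $\theta$ is $C_T$-Lipschitz in $s$. It is $M_\pi$-Lipschitz in $t$, because every $\theta^L$ is. Finally, (iii) and (iv) are Lemma 6(c) with $\theta'=\theta(\cdot,t)$, after enlarging $C_T$. ∎

### A.4 Proof of Proposition 5

As long as the flow stays in $\mathcal B_M^L$, the PL condition gives $d\ell^L/dt\le-\mu\ell^L$. Together with (9), this implies

$$\ell^L(t)\le e^{-\mu t}\ell^L(0),\qquad\Big|\frac{d\theta^L_k}{dt}\Big|\le2\Lambda\sqrt{\ell^L(0)}\,e^{-\mu t/2}.$$

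The last bound has integral $4\Lambda\sqrt{\ell^L(0)}/\mu<M$ over $\mathbb R_+$. So the flow never reaches the boundary of the ball, it exists for all times, and both bounds always hold. In particular, the limit $\theta^L(s,\infty)$ exists, and

$$|\theta^L(s,t)-\theta^L(s,\infty)|\le Me^{-\mu t/2}. \tag{14}$$

Proposition 1 now applies with $R$ independent of $L$ and $T$. Thus, for every $t$,

$$\sup_s|\theta^L(s,\infty)-\theta^{L'}(s,\infty)|\le2Me^{-\mu t/2}+Ce^{Ct}\Big(\frac1L+\frac1{L'}\Big).$$

Choosing $t$ large, and then $L$ and $L'$ large, shows that $(\theta^L(\cdot,\infty))_L$ is uniformly Cauchy. Call its limit $\theta_\infty=(A_\infty,\mathcal Z_\infty,B_\infty)$. By (14), $\theta^L(\cdot,t)\to\theta_\infty$ uniformly as $\min(L,t)\to\infty$.

Since $\int_0^\infty\sqrt{\ell^L}\le M/(2\Lambda)$, the case $L=L'$ of Proposition 1 gives

$$|\theta^L(s,t)-\theta^L(s',t)|\le Ce^{CM/(2\Lambda)}\big(|s-s'|+2/L\big).$$

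Hence $\theta_\infty$ is Lipschitz continuous. Statements (i) and (ii) follow, since the position $(\lfloor(L-1)s\rfloor+1)/L$ is within $1/L$ of $s$. Lemma 6(c) with $\theta'=\theta_\infty$ gives (iii) and the convergence in (iv). Finally, $\ell^L(t)\le(\mu M/(4\Lambda))^2e^{-\mu t}\to0$, so $F_\infty(x_i)=y_i$ for every $i$. ∎

## B Proofs for two-layer perceptrons

Let $\Phi\in\mathbb R^{m\times n}$ be the matrix with columns $\sigma(\bar W\bar Ax_i/\sqrt q)$. We work on the event

$$\|\bar W\|\le\sqrt{2qm}\qquad\text{and}\qquad\|\Phi a\|\ge\frac{\eta\sqrt m}4\|a\|\quad\text{for all }a\in\mathbb R^n. \tag{15}$$

It does not depend on $L$, and its probability is at least $1-\delta$ by Lemma 7.

### B.1 Proof of Proposition 3

Set

$$c_1=\min\Big(\frac12,\ \frac1{4K_\sigma},\ \frac\eta{8K_\sigma(3+2M_\sigma)}\Big),\qquad M=\frac{c_1}{\sqrt{nq}},$$

and consider parameters in $\mathcal B_M^L$. Then $\|V_k\|\le M$ and $\|W_k\|\le2\sqrt{qm}$. So $f(\cdot,Z_k)$ is bounded by $MM_\sigma$, and it is Lipschitz with constant $2K_\sigma M\le1/2$.

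*Backward pass.* By (8) and Bernoulli's inequality, for every $r\in\mathbb R^{d'}$,

$$\|P_kr\|\ge\Big(1-\frac1{2L}\Big)^L\|B^\top r\|\ge\frac12(1-M)\|r\|\ge\frac14\|r\|.$$

Hence the matrix $Q_k\in\mathbb R^{q\times n}$ with columns $P_k(x_i)r_i$ satisfies $\|Q_k\|\ge\sqrt{n\ell}/4$.

*Forward pass.* For the input $x_i$ and every layer $k$,

$$\|h_{k-1}-\bar Ax_i\|\le M\sqrt q+MM_\sigma\le(1+M_\sigma)M\sqrt q.$$

It follows that

$$\|W_kh_{k-1}-\bar W\bar Ax_i\|\le\|W_k\|\,\|h_{k-1}-\bar Ax_i\|+M\sqrt q\le(3+2M_\sigma)Mq\sqrt m.$$

Let $\Phi_k$ be the matrix with columns $\sigma(W_kh_{k-1}(x_i)/\sqrt q)$. Then

$$\|\Phi_k-\Phi\|\le K_\sigma(3+2M_\sigma)M\sqrt{nqm}\le\frac{\eta\sqrt m}8.$$

By (15), $\|\Phi_ka\|\ge\frac{\eta\sqrt m}8\|a\|$ for all $a\in\mathbb R^n$.

*Gradient.* Applying the last inequality to the rows of $Q_k$, we get, for every $k$,

$$L\Big\|\frac{\partial\ell}{\partial V_k}\Big\|=\frac2{n\sqrt m}\|Q_k\Phi_k^\top\|\ge\frac{\eta}{4n}\|Q_k\|\ge\frac\eta{16}\sqrt{\frac\ell n}.$$

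Squaring and averaging over $k$ gives the PL condition with $\mu=c_2/n$, where $c_2=\eta^2/256$. ∎

### B.2 Proof of Theorem 4

On $\mathcal B_M^L$, the bounds (10) hold with $K=1/2$ and $\|A\|_2,\|B\|_2\le3/2$. For the inputs $x_i$, they give $\|h_j\|\le3\sqrt q$ and $\|P_j\|_2\le3$. Differentiating (3) in $V$ and $W$ gives

$$\|\partial_2f(h_{k-1},Z_k)\|_2\le M_\sigma+\frac{K_\sigma\|V_k\|\,\|h_{k-1}\|}{\sqrt{qm}}\le M_\sigma+1.$$

By (9), we may therefore take $\Lambda=3(1+M_\sigma)\sqrt q$.

At initialization $V_k=0$, and $\bar B\bar A=0$ because $q\ge d+d'$. So $\ell^L(0)=\frac1n\sum_i\|y_i\|^2$. With

$$c_3=\Big(\frac{c_1c_2}{24(1+M_\sigma)}\Big)^2,$$

the assumption on the targets reads $8\Lambda\sqrt{\ell^L(0)}\le\mu M$. Propositions 3 and 5 now give the theorem. ∎

## C Classical tools

**Grönwall's inequality.** Let $u\ge0$ be bounded and measurable on $[0,T]$, let $b\ge0$ be integrable, and let $a\ge0$. If $u(t)\le a+\int_0^tbu$ for all $t$, then $u(t)\le a\exp(\int_0^tb)$ for all $t$.

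**Hermite expansion** (O'Donnell, 2014, Section 11.2). Let $\eta_j$ be the coefficients of $\sigma$ in the orthonormal basis of Hermite polynomials of $L^2(\mathcal N(0,1))$. For unit vectors $u,u'\in\mathbb R^d$ and $w\sim\mathcal N(0,I_d)$,

$$\mathbb E\big[\sigma(\langle w,u\rangle)\,\sigma(\langle w,u'\rangle)\big]=\sum_{j\ge0}\eta_j^2\langle u,u'\rangle^j.$$

**Matrix Chernoff bound** (Tropp, 2012, Remark 5.3). Let $S$ be a finite sum of independent positive semidefinite $n\times n$ matrices, each of operator norm at most $b$. Let $\lambda=\lambda_{\min}(\mathbb ES)$. Then, for $\tau\in[0,1]$,

$$\mathbb P\big(\lambda_{\min}(S)\le\tau\lambda\big)\le n\exp\Big(-\frac{(1-\tau)^2\lambda}{2b}\Big).$$

The last lemma follows the argument of Nguyen and Mondelli (2020) and Marion et al. (2024). We include its proof for completeness.

**Lemma 7.** *The event (15) has probability at least $1-\delta$.*

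*Proof.* We have $\mathbb E\exp(\|\bar W\|^2/4)=2^{qm/2}$. By Markov's inequality,

$$\mathbb P(\|\bar W\|^2>2qm)\le(2/e)^{qm/2}\le e^{-qm/16}.$$

Let $u_i=x_i/\sqrt q$, and let $\Gamma_j$ be the matrix with entries $\langle u_i,u_{i'}\rangle^j$. It is the Gram matrix of the tensors $u_i^{\otimes j}$, so $\Gamma_j\succeq0$. For $i\ne i'$, conditioning on $u_{i'}$ and using the definition of $v$ gives

$$\mathbb P\Big(|\langle u_i,u_{i'}\rangle|^\nu\ge\frac3{4n}\Big)\le2\exp\Big(-\frac d{2v^2}\Big(\frac3{4n}\Big)^{2/\nu}\Big).$$

The union of these events has probability at most the third term of (7). Outside it, $\Gamma_\nu$ has unit diagonal and absolute off-diagonal row sums at most $3/4$. Hence $\Gamma_\nu\succeq I/4$ by Gershgorin's theorem.

Condition on such a sample. The rows of $\Phi$ are independent copies of $\varphi=(\sigma(\langle w,u_i\rangle))_{i\le n}$, with $w\sim\mathcal N(0,I_d)$. They satisfy

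$$\|\varphi\|^2\le nM_\sigma^2,\qquad\mathbb E\,\varphi\varphi^\top=\sum_{j\ge0}\eta_j^2\Gamma_j\succeq\frac{\eta^2}4I.$$

Apply the matrix Chernoff bound to $S=\Phi^\top\Phi$, with $\tau=1/4$, $b=nM_\sigma^2$ and $\lambda\ge m\eta^2/4$. It gives $\lambda_{\min}(S)\ge m\eta^2/16$, except with probability at most $n\exp(-9m\eta^2/(128M_\sigma^2n))$. This is at most the second term of (7). Adding the three failure probabilities completes the proof. ∎
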